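# Swap Local Search Is an Approximation Scheme for Sinkhorn Divergence Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** One approach to low-budget active learning is to label the $B$ points whose uniform measure is closest to the dataset in Sinkhorn divergence. This problem is combinatorial, and the existing guarantee for swap heuristics does not separate them from random sampling. We show that its approximability depends on the ground cost. Take the Euclidean cost, a fixed regularization, and data of intrinsic dimension $k>1$. Every selection that no single swap improves then has divergence $O(B^{-1-1/k})$, the optimal order, in any ambient dimension. In fixed ambient dimension and for any $\delta>0$, swaps of a bounded number of points lead to within $\delta B^{-1-1/k}$ of the global optimum. Local search is therefore a polynomial-time approximation scheme under a nondegeneracy condition, which samples from a bounded density satisfy with high probability. For the squared Euclidean cost and the same class of data, approximation within a factor $2^{B^{1/5}}$ is NP-hard.

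## 1 Introduction

When labels are expensive, the points to annotate often have to be chosen from their features alone. A common strategy is to choose a coreset that is close to the whole dataset as a probability measure. Mahmood et al. (2022) measure closeness by the Wasserstein distance and solve an integer program. Hajal, Besançon and Malick (2026) use the Sinkhorn divergence, whose gradient is cheap, and optimize it by swapping one point at a time.

Their algorithm, FW-Swap, performs well in experiments, but its guarantee is additive. For a selection that shares few points with an optimal one, the bound is of order $1/B$ at best, an order that random sampling also reaches. This leaves open whether swaps, or any efficient method, can come close to the optimal coreset.

Related work addresses different questions. Kokot and Luedtke (2025) construct weighted Sinkhorn coresets and compare their error with the sampling error. Kirk (2026) proves that exact subset selection is NP-hard for general kernel discrepancies. Optimal approximation rates for the energy distance are studied by Beck (1984) on spheres and by Colasanto et al. (2026). We know of no earlier approximation scheme for subset selection in either the Sinkhorn divergence or the energy distance.

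The closest algorithmic results concern clustering. Local search gives a constant factor for k-median (Arya et al., 2004), and an approximation scheme for k-median and k-means in fixed dimension (Cohen-Addad et al., 2019; Friggstad et al., 2019). We follow their strategy of cutting the difference between two solutions into small swaps. In clustering, however, a point interacts only with its nearest center. Here all pairs interact, and the objective is small only through cancellations, which the cuts must preserve. We achieve this with smooth cutoffs and a correction of mass, in the spirit of screening for Riesz energies (Petrache and Serfaty, 2017).

**Contributions.**

- **Approximation scheme.** For the Euclidean cost in fixed dimension, local search with swaps of bounded size gives a $(1+\delta)$-approximation on nondegenerate data (Theorem 2).
- **Optimal order from single swaps.** The gradient swap rule can stall at the random sampling rate (Proposition 2). Adding a distance penalty yields the optimal order, with constants independent of the ambient dimension (Theorem 1).
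- **Hardness for the squared cost.** On nondegenerate planar data, approximation within $2^{B^{1/5}}$ is NP-hard (Theorem 3).

## 2 Coreset selection with the Sinkhorn divergence

Section 2.1 recalls the objective and Section 2.2 states our assumptions. Section 2.3 gives an example that motivates the algorithm.

### 2.1 Preliminaries on optimal transport

For a ground cost $c$ and $\varepsilon>0$, set

$$S_\varepsilon(\nu,\mu)=\min_{\pi\in\Pi(\nu,\mu)}\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\nu\otimes\mu),$$

$$D_\varepsilon(\nu,\mu)=S_\varepsilon(\nu,\mu)-\tfrac12S_\varepsilon(\nu,\nu)-\tfrac12S_\varepsilon(\mu,\mu).$$

Unless stated otherwise, $c(x,y)=|x-y|$, the cost used in the experiments of Hajal et al. The optimal potentials $f,g$ of $S_\varepsilon(\nu,\mu)$ satisfy

$$f(x)=-\varepsilon\log\int e^{(g(y)-c(x,y))/\varepsilon}d\mu(y),\qquad g(y)=-\varepsilon\log\int e^{(f(x)-c(x,y))/\varepsilon}d\nu(x).\tag{1}$$

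These equations define them on all of $\mathbb R^d$. If $f^\circ$ is the symmetric potential of $S_\varepsilon(\nu,\nu)$, the gradient of $D_\varepsilon(\cdot,\mu)$ at $\nu$ is $\gamma=f-f^\circ$ (Feydy et al., 2019).

For a signed measure $\sigma$ of total mass zero, let $W(\sigma)$ be the supremum of $\langle\sigma,\varphi\rangle$ over 1-Lipschitz functions $\varphi$. Thus $W(\nu-\mu)$ is the 1-Wasserstein distance.

### 2.2 The selection problem and assumptions on the data

Let $\mu$ be the uniform measure on $y_1,\dots,y_n\in\mathbb R^d$, with repetitions allowed. We identify measures on the dataset with vectors in $\mathbb R^n$. A *selection* is a measure $\nu=\frac1B\sum_{i\in I}\delta_{y_i}$ with $I\subset[n]$ and $|I|=B$. We write

$$D(\nu)=D_\varepsilon(\nu,\mu),\qquad \mathrm{OPT}=\min_{\text{selections }\nu}D(\nu).$$

Fix $A\ge1$ and $k>1$.

**Assumption 1 (Intrinsic dimension).** The dataset has diameter at most 1. For each $0<r\le1$, it can be covered by $Ar^{-k}$ balls of radius $r$. Its intersection with any ball can be covered by $A$ balls of half the radius.

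Every dataset of diameter at most 1 in $\mathbb R^d$, $d\ge2$, satisfies this with $k=d$ and $A=A(d)$. The second assumption is needed only to turn additive bounds into ratios.

**Assumption 2 (Nondegeneracy).** Every selection satisfies $W(\nu-\mu)\ge B^{-1/k}/A$.

**Proposition 1 (Sampled data are nondegenerate).** *Suppose that the $y_i$ are independent and that each falls in any given ball of radius $r$ with probability at most $A'r^k$. If $B\le n/4$, then Assumption 2 holds with $A=A(A',k)$, with probability at least $1-2^{-n}$.*

This covers samples from a bounded density, in a cube or on a compact smooth manifold. It also covers arbitrary datasets perturbed by independent noise of bounded density.

### 2.3 Gradient swaps on an instance with two outliers

The swap phase of FW-Swap removes the selected point with the largest gradient, adds the unselected point with the smallest gradient, and stops at the first cycle. It evaluates the gradient at $(1-\lambda)\nu+\lambda\mu$ for a mixture parameter $\lambda$. The rule ignores the distance between the two points, so two outliers can keep it from ever correcting the bulk of the selection.

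**Proposition 2 (Gradient swaps can stall).** *Fix $\varepsilon>0$ and $\lambda\in[0,1)$. For every large odd $B$, there are $2B$ points on a unit segment with $\mathrm{OPT}=O(B^{-2})$, and two selections of divergence $\Omega(1/B)$ between which the swap phase cycles.*

## 3 Solution methods and guarantees

### 3.1 The swap algorithm

Appendix A gives a constant $C_0=C_0(\varepsilon)$ such that, for data of diameter at most 1, replacing a selected $y_i$ by an unselected $y_j$ changes $D$ by at most $G_{ij}/B$, where

$$G_{ij}=\gamma(y_j)-\gamma(y_i)+\frac{C_0}{B}|y_i-y_j|.\tag{2}$$

Call a selection *stable* if $G_{ij}\ge-B^{-2}$ for all $i\in I$ and $j\notin I$. Call it *$p$-optimal* if no exchange of at most $p$ points decreases $D$ by more than $1/(pB^3)$. A $p$-optimal selection is stable.

> **Algorithm 1.** Start from any selection.
>
> **(1) Single swaps.** While the selection is not stable, perform the swap that minimizes $G_{ij}$.
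>
> **(2) Multiple swaps.** While the selection is not $p$-optimal, perform an exchange of at most $p$ points that decreases $D$ by more than $1/(pB^3)$.

### 3.2 Approximation guarantees

**Theorem 1 (Single swaps reach the optimal order).** *Under Assumption 1, there is $C=C(\varepsilon,A,k)$ such that every stable selection satisfies*

$$D(\nu)\le C\,B^{-1-1/k}\qquad\text{and}\qquad W(\nu-\mu)\le C\,B^{-1/k}.$$

*Moreover, every selection satisfies $D(\nu)\ge W(\nu-\mu)^{k+1}/C$. If Assumption 2 also holds, every stable selection is therefore a constant-factor approximation, with a factor independent of $n$, $B$ and $d$.*

In particular, for any Lipschitz loss, the empirical risks on the coreset and on the dataset differ by $O(B^{-1/k})$. Our main result brings the factor down to $1+\delta$.

**Theorem 2 (Local search is an approximation scheme).** *For every $\delta>0$, there is $p=p(\delta,\varepsilon,A,k,d)$ such that, under Assumption 1, every $p$-optimal selection satisfies*

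$$D(\nu)\le\mathrm{OPT}+\delta\,B^{-1-1/k}.$$

*If Assumption 2 also holds, then $D(\nu)\le(1+\delta)\,\mathrm{OPT}$.*

The swap size does not depend on $n$ or $B$. The proof writes the difference between $\nu$ and an optimal selection as a nonnegative combination of small exchanges. Their first-order effects add up exactly. We choose them so that the sum of their second-order effects barely exceeds that of the full exchange.

### 3.3 Runtime analysis

Since $0\le D\le1$, Algorithm 1 makes at most $pB^3$ exchanges. A step of phase (1) needs one gradient and a scan of $O(nB)$ pairs, so its cost has the same order as a step of FW-Swap.

A step of phase (2) needs $O(n^{2p})$ evaluations of $D$. For fixed $\varepsilon$ and bounded cost, Sinkhorn's algorithm converges linearly at a fixed rate (Franklin and Lorenz, 1989). It suffices to evaluate $D$ within $1/(8pB^3)$ and to accept estimated gains above $1/(2pB^3)$. The total time is then $n^{O(p)}$.

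### 3.4 The squared Euclidean cost

The statistical results of Hajal et al. use the squared cost. For that cost, no comparable guarantee is possible unless $\mathrm P=\mathrm{NP}$.

**Theorem 3 (Inapproximability).** *Let $c(x,y)=|x-y|^2$ and fix $\varepsilon>0$. It is NP-hard to approximate $\mathrm{OPT}$ within a factor $2^{B^{1/5}}$. This holds for planar datasets satisfying Assumptions 1 and 2 with $k=2$ and an absolute constant $A$.*

## 4 Limitations

Our results have three main limitations. First, the constants grow exponentially in $1/\varepsilon$, so the bounds are meant for a regularization comparable to the diameter. Second, the swap size in Theorem 2 is very large and depends on the ambient dimension. Only phase (1) is intended for practice, and we have not tested it numerically. Third, without Assumption 2 our guarantees are additive, and we do not obtain an approximation scheme for all inputs.

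## 5 Conclusion

For the Euclidean cost and nondegenerate data, local optimality is enough to select a nearly optimal Sinkhorn coreset. Single swaps give the right order, and swaps of bounded size approach the optimal value. Squaring the cost makes the same problem inapproximable.

# Appendix

The appendix contains:

- in A, two-sided **curvature bounds** for the divergence;
- in B, the analysis of **single swaps** (Theorem 1);
- in C, the **approximation scheme** (Theorem 2);
- in D, the proofs of the **two propositions**;
- in E, the **hardness** proof (Theorem 3).

By rescaling the data, we take $\varepsilon=1$. This changes the diameter, the tolerances and $A$ by factors depending only on $\varepsilon$ and $k$. From now on, $c,C>0$ denote constants that may depend on $\varepsilon,A,k$. We set $h=B^{-1/k}$, so that $h^{1-k}=hB$.

## A Curvature of the Sinkhorn divergence

Let $K(x,y)=e^{-|x-y|}$, with reproducing kernel Hilbert space $H$. For a signed measure $\sigma$, write $|\sigma|_1$ for its total variation, $\|\sigma\|_{K'}^2=\iint K'd\sigma d\sigma$, and $\|\sigma\|=\|\sigma\|_K$. We write $K'\preceq K$ when $K-K'$ is positive semidefinite. The Gaussian mixture formula

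$$e^{-\lambda t}=\frac{\lambda}{2\sqrt\pi}\int_0^\infty e^{-st^2}e^{-\lambda^2/(4s)}s^{-3/2}ds$$

shows that the pointwise power $K^\lambda$, divided by $\lambda$, decreases with $\lambda$ in this order. In particular,

$$K^\lambda\preceq\lambda K\qquad(\lambda\ge1).\tag{3}$$

Fix a probability vector $\nu$, with potentials $f,g,f^\circ$, and put $u=u_\nu=e^{-f^\circ}$. By (1), $u=K(\nu/u)$, so $\|u\|_H=1$. The potentials inherit the Lipschitz constant of the cost, and the densities of the optimal plans average to one. Within a bounded distance of the data, the functions $u$ and

$$q(x,y)=e^{f(x)+g(y)}K(x,y)$$

therefore lie in $[c,C]$ and are $C$-Lipschitz. For another probability vector $\nu'$, define

$$R(\nu',\nu)=D(\nu')-D(\nu)-\langle\gamma,\nu'-\nu\rangle.$$

**Lemma 1.** *Let $\sigma=\nu'-\nu$. With constants depending only on $\varepsilon$:*

1. $R(\nu',\nu)\le\frac12\|\sigma/u\|^2+C\,W(\sigma)^2$.
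2. $R(\nu',\nu)\ge c\|\sigma/u\|^2$.
3. *If $0\preceq K'\preceq K$ and $K'(x,x)\le\beta$ for all $x$, then* $R(\nu',\nu)\ge(\frac12-C\beta)\|\sigma/u\|_{K'}^2$.
4. $D(\nu')\le C\|(\nu'-\mu)/u_\mu\|^2$. *This part also holds for the squared cost, with $K(x,y)=e^{-|x-y|^2}$.*

*Proof.* Put $u'=u_{\nu'}$. Then $R=R_1+R_2$, where

$$R_1=\min_{\pi\in\Pi(\nu',\mu)}\mathrm{KL}(\pi\,|\,q\,\nu'\otimes\mu),\qquad R_2=\int\log(u'/u)\,d\nu'.$$

The measure $q\,\nu'\otimes\mu$ has mass one, so $R_1\ge0$. Let $e(y)=\int q(x,y)d\sigma(x)$, which has $\mu$-mean zero. If $|e|\le\min q$, then $(q(x,y)-e(y))\,\nu'\otimes\mu$ is a coupling of $\nu'$ and $\mu$. Bounding KL by the chi-square divergence gives

$$R_1\le C\|e\|_\infty^2.\tag{4}$$

Otherwise $\|e\|_\infty\ge c$, and the product coupling gives (4). Also $\|e\|_\infty\le CW(\sigma)$.

For $R_2$ we use a dual form of a variational formula of Feydy et al. (2019). If $w\in H$ is positive on the data, then

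$$\int\log(w/u')\,d\nu'\le\langle w,u'\rangle_H-1\le\tfrac12\|w\|_H^2-\tfrac12,$$

with equality at $w=u'$. Substituting $w=u+v$ yields

$$R_2=\max_v\ \int\log(1+v/u)\,d\nu'-\int(v/u)\,d\nu-\tfrac12\|v\|_H^2.\tag{5}$$

Since $\log(1+x)\le x$, we get $R_2\le\frac12\|\sigma/u\|^2$, which proves part 1.

Next take $v=tK'(\sigma/u)$ and put $E=\|\sigma/u\|_{K'}^2$. Because $K'\preceq K$, we have $\|v\|_H^2\le t^2E$. Moreover $\|v\|_\infty^2\le t^2\beta E\le Ct^2\beta^2$. When $t\beta$ is small, $|v/u|\le\frac12$ on the data. Then (5) and $\log(1+x)\ge x-x^2$ give

$$R_2\ge(t-t^2/2-Ct^2\beta)E.$$

Part 2 follows with $K'=K$ and $t$ small. Part 3 follows with $t=1$ when $\beta$ is small, and from $R\ge0$ otherwise.

Finally, at $\nu=\mu$ we have $R=D(\nu')$ and $q(x,y)=K(x,y)/(u(x)u(y))$. Hence $\|e\|_\infty\le C\|\sigma/u\|$, and part 4 follows from (4) and (5). This argument applies to both costs. ∎

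A direct expansion gives $\|(\delta_x-\delta_y)/u\|^2\le C|x-y|$. Part 1 therefore provides the constant $C_0$ in (2).

**Remark (Energy distance).** Theorems 1 and 2 also hold for the objective $\frac12\mathcal E(\nu-\mu)$, where $\mathcal E(\sigma)=-\iint|x-y|\,d\sigma d\sigma$. On measures of mass zero, $\mathcal E$ is the limit of $\|\cdot\|^2_{K^\lambda}/\lambda$ as $\lambda\to0$, so the form $\mathcal E-\|\cdot\|^2$ is nonnegative. Its value on $\delta_x-\delta_y$ is at most $|x-y|^2$, so it is bounded by $W^2$. Parts 1–3 of Lemma 1 thus hold with $u=1$, which is all that the proofs below require.

## B Analysis of single swaps

The next lemma represents the kernel by random partitions, in the manner of Rahimi and Recht (2007).

**Lemma 2.** *Under Assumption 1, let $\sigma$ be a signed measure on the data, and let $\psi$ be 1-Lipschitz and bounded by 1 there. For $0<r\le1$,*

$$|\langle\sigma,\psi\rangle|\le Cr|\sigma|_1+Cr^{(1-k)/2}\|\sigma\|.$$

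*Proof.* Draw a Poisson process of triples $(\theta,t,\lambda)\in\mathbb R^d\times\mathbb R\times\mathbb R_+$ with intensity $\sqrt{\pi/2}\;\mathcal N(0,\mathrm{Id})(d\theta)\,dt\,d\lambda$. The hyperplanes $\{\langle\theta,x\rangle=t\}$ with $\lambda\le2^j$ cut the data into a partition $P_j$. Two points share a cell with probability $e^{-2^j|x-y|}$. By (3),

$$\mathbb E\sum_{Q\in P_j}\sigma(Q)^2\le2^j\|\sigma\|^2.\tag{6}$$

Put $r_j=2^{-j}$. Cover the data by the balls of radius $r_j$ around a maximal $r_j$-separated subset, each intersected with the data. There are at most $Cr_j^{-k}$ of them. By doubling and Dudley's entropy bound, the image of each ball under $\langle\theta,\cdot\rangle$ has expected diameter at most $Cr_j$. This has two consequences for a fixed ball $U$.

First, the number of hyperplanes of $P_{j+1}$ that split $U$ is Poisson with bounded mean. Each one at most doubles the number of cells, so the number of cells of $P_{j+1}$ meeting $U$ has bounded second moment.

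Second, consider a ball whose center is at distance $mr_j$ from that of $U$. The number of hyperplanes of $P_j$ separating it from $U$ is Poisson with mean at least $m-C$, so the two balls meet a common cell with probability at most $Ce^{-m}$. By doubling, the number of balls within distance $mr_j$ is polynomial in $m$. The largest diameter of a cell of $P_j$ meeting $U$ therefore has fourth moment at most $Cr_j^4$.

Apply Cauchy–Schwarz and sum over $U$ to get

$$\mathbb E\sum_{Q\in P_{j+1}}\operatorname{diam}(\text{parent of }Q)^2\le Cr_j^{2-k}.\tag{7}$$

On each cell of $P_j$, let $\psi_j$ equal the value of $\psi$ at one point of the cell. By (6) and (7),

$$\mathbb E|\langle\sigma,\psi_{j+1}-\psi_j\rangle|\le Cr_j^{(1-k)/2}\|\sigma\|.$$

The same estimates give $\mathbb E|\langle\sigma,\psi_0\rangle|\le C\|\sigma\|$ and $\mathbb E|\langle\sigma,\psi-\psi_j\rangle|\le Cr_j|\sigma|_1$. Sum up to the first $j$ with $r_j\le r$, using $k>1$. ∎

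Let $\sigma$ be a difference of probability vectors. Apply the lemma to $\sigma/u$ and $\psi=c\,\varphi u$, where $\varphi$ is 1-Lipschitz and vanishes at a data point. This gives

$$W(\sigma)\le Cr+Cr^{(1-k)/2}\|\sigma/u\|.\tag{8}$$

*Proof of Theorem 1.* Let $\nu$ be stable. Let $\nu'$ be either $\mu$ or an optimal selection, and put $\sigma=\nu'-\nu$. Then $\sigma\le0$ on selected indices and $\sigma\ge0$ elsewhere. Integrating the stability condition against an optimal coupling of $\sigma_-$ and $\sigma_+$ gives

$$-\langle\gamma,\sigma\rangle\le\frac CB\big(W(\sigma)+h\big),\tag{9}$$

where we used $1/B\le h$. Since $D(\nu')\le D(\nu)$, we have $R(\nu',\nu)\le-\langle\gamma,\sigma\rangle$. Lemma 1(2), together with (8) at $r=h$, yields

$$\|\sigma/u\|^2\le\frac CB\Big(h+\sqrt{hB}\,\|\sigma/u\|\Big).$$

Solving this inequality and using (8) again,

$$\|\sigma/u\|^2\le Ch/B,\qquad W(\sigma)\le Ch.\tag{10}$$

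For $\nu'=\mu$, we conclude that $D(\nu)\le-\langle\gamma,\sigma\rangle\le Ch/B$.

For an arbitrary selection, Lemma 1(2) gives $D(\nu)=R(\nu,\mu)\ge c\|(\nu-\mu)/u_\mu\|^2$. Taking $r$ in (8) to be a small multiple of $W(\nu-\mu)$ proves the lower bound. ∎

## C Analysis of multiple swaps

We prove the additive bound of Theorem 2. The multiplicative bound follows by decreasing $\delta$, since Theorem 1 and Assumption 2 give $\mathrm{OPT}\ge ch/B$.

It suffices to find $p$ and $B_0$ for which the bound holds when $B\ge B_0$. Indeed, increasing $p$ only strengthens $p$-optimality, so we may then take $p\ge\max(B_0,1/\delta)$. For $B\le p$, an optimal selection is one exchange away, and the gap is at most $1/(pB^3)$.

Constants in this section may also depend on $d$. We will choose a small $\eta$, then large $J$, $p$ and $B_0$, in that order. Subscripts show any dependence on these parameters.

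Let $\nu$ be $p$-optimal and $\nu^*$ optimal, and define

$$\tau=B(\nu^*-\nu)\in\{0,\pm1\}^n,\qquad a=\tau/u,\qquad \ell(w)=-B\langle\gamma,w\rangle,$$

with $u$ and $\gamma$ taken at $\nu$. We must show that

$$B^2\big(D(\nu)-D(\nu^*)\big)=\ell(\tau)-B^2R(\nu^*,\nu)\tag{11}$$

is at most $\delta hB$.

For $v\in H$, the product $uv$ has norm at most $\|v\|_H$ in the space with kernel $K^2$ (Aronszajn, 1950). So $\|uv\|_H\le\sqrt2\|v\|_H$ by (3). By duality and (10),

$$\|\tau\|^2\le2\|a\|^2\le ChB.\tag{12}$$

Call $w\in\mathbb R^n$ a *fractional move* if it has sum zero and each $w_i$ lies between $0$ and $\tau_i$. As in (9), stability gives

$$\ell(w)\le CW(w)+C|w|_1/B.\tag{13}$$

If $w$ is also integral with at most $p$ nonzero entries, then $\nu+w/B$ is a selection. By $p$-optimality and Lemma 1(1),

$$\ell(w)\le\tfrac12\|w/u\|^2+CW(w)^2+C/B.\tag{14}$$

We also use the Fourier representation

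$$\|\sigma\|^2=\int|\hat\sigma(\xi)|^2\omega(\xi)\,d\xi,\qquad\omega(\xi)=c_d(1+|\xi|^2)^{-(d+1)/2}.$$

**Step 1: a scale that carries little of the norm.** Write $\psi_{z,r}=\psi((\cdot-z)/r)$ and $dm_r(z)=r^{-d}dz$. For smooth compactly supported $\psi$, Plancherel's identity in $z$ gives

$$\int\big|\widehat{\psi_{z,r}\sigma}(\xi)\big|^2dm_r(z)=\int|\hat\sigma(\xi-\theta/r)|^2\kappa_\psi(\theta)\,d\theta,\qquad\kappa_\psi=(2\pi)^{-d}|\hat\psi|^2.\tag{15}$$

Let $b_r(z)$ be the supremum of $|\langle\tau,\psi_{z,r}\rangle|$ over functions $\psi$ supported in $[-1,1]^d$ with $\|\psi\|_{C^{d+1}}\le1$. Put $E_r=r\int b_r^2\,dm_r$.

Fix a smooth compactly supported $\psi^0$ equal to 1 on $[-1,1]^d$. Sobolev duality gives

$$b_r(z)^2\le C\int\big|\widehat{\psi^0_{z,r}\tau}(\theta/r)\big|^2(1+|\theta|)^{-2d-2}d\theta.$$

By (15) and the rapid decay of $\kappa_{\psi^0}$,

$$E_r\le C\int|\hat\tau(\xi)|^2\,r^{d+1}(1+r|\xi|)^{-2d-2}d\xi.$$

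Summed over dyadic $r\le1$, these weights are at most $C\omega(\xi)$. Hence $\sum_rE_r\le ChB$ by (12). For large $B$, we can therefore choose a dyadic $L$ with

$$2^Jh\le L\le4^Jh,\qquad E_L\le ChB/J.\tag{16}$$

By Assumption 1, $b_r$ vanishes outside a set of $m_r$-measure $Cr^{-k}$. Cauchy–Schwarz then gives, for every dyadic $r\le1$,

$$r\int b_r\,dm_r\le C(h/r)^{(k-1)/2}hB.\tag{17}$$

From now on, $m=m_L$ and $b=b_L$.

**Step 2: decomposition into blocks.** Mollify the indicator of $[-\frac12,\frac12]^d$ to obtain a smooth $\chi$ supported in $[-\frac34,\frac34]^d$, with

$$0\le\chi\le1,\qquad\int\chi=1,\qquad\int\chi(1-\chi)\le\eta.$$

Put $\chi_z=\chi_{z,L}$. The block $\chi_z\tau$ has total mass $s_z=\langle\tau,\chi_z\rangle$, and $|s_z|\le C_\eta b(z)$.

Let $\zeta_z$ consist of the entries of $\chi_z\tau$ having the sign of $s_z$, scaled down so that their sum is $s_z$. Then $|\zeta_z|_1=|s_z|$, and $w_z=\chi_z\tau-\zeta_z$ is a fractional move. Since $\int\chi_z\,dm=1$,

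$$\tau=\int w_z\,dm+\zeta,\qquad\zeta=\int\zeta_z\,dm,\tag{18}$$

and $\zeta$ is also a fractional move.

Let $N_z$ count the nonzero entries of $\tau$ located in the box $z+[-L,L]^d$. Then $\int N_z\,dm\le CB$. Call a block *crowded* if $N_z>p$.

**Step 3: the remainder $\zeta$ is cheap.** Let $\varphi$ be 1-Lipschitz and vanish at a data point. Put $\varphi_r=\int\varphi(z)\chi_{z,r}\,dm_r(z)$. Moving each $\zeta_z$ to $z$ gives

$$\langle\zeta,\varphi\rangle\le\langle\tau,\varphi_L\rangle+CL\int|s_z|\,dm.$$

For $0\le j\le d+1$, the derivatives of order $j$ of $\varphi_r-\varphi_{2r}$ are bounded by $C_\eta r^{1-j}$. Therefore

$$\langle\tau,\varphi_r-\varphi_{2r}\rangle=\int\big\langle\tau,\chi_{z,r}(\varphi_r-\varphi_{2r})\big\rangle\,dm_r\le C_\eta r\int b_r\,dm_r.$$

The same bound with $r=1$ holds for $\langle\tau,\varphi_1\rangle$. Summing over dyadic $r\in[L,1]$ and using (17),

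$$W(\zeta)\le C_\eta2^{-J(k-1)/2}hB.\tag{19}$$

**Step 4: crowded blocks are cheap.** Let $\varphi$ be 1-Lipschitz with $\varphi(z)=0$. The function $\chi_z\varphi$ is $C_\eta$-Lipschitz, so mollifying it at scale $h/J$ changes it by at most $C_\eta h/J$. The mollified function is still supported in the box, and after rescaling it has $C^{d+1}$ norm at most $C_{\eta,J}L$. Together with $|\langle\zeta_z,\varphi\rangle|\le CL|s_z|$, this shows that

$$W(w_z)\le C_\eta\frac hJN_z+C_{\eta,J}L\,b(z).$$

The crowded blocks have measure at most $CB/p$. By Cauchy–Schwarz and (16),

$$\int_{N_z>p}W(w_z)\,dm\le\Big(\frac{C_\eta}J+\frac{C_{\eta,J}}{\sqrt p}\Big)hB.\tag{20}$$

**Step 5: rounding a block.** We use the pivotal step of Deville and Tillé (1998). Given two nonintegral entries $i,j$ of a fractional move, add $t(\delta_{y_i}-\delta_{y_j})$. Here $t$ has mean zero and takes the two values, one of each sign, at which one of these entries first becomes integral.

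This step produces a fractional move and preserves its expectation. It raises the expected squared norm by at most $2|y_i-y_j|\,\mathbb Et^2$. It also lowers the expectation of

$$\Psi(w)=\sum_i|w_i|(1-|w_i|)$$

by $2\,\mathbb Et^2$.

Choose a dyadic $\rho\in[h/\sqrt\eta,2h/\sqrt\eta]$, so that $\rho\le L$ for large $J$. Subdivide the box dyadically down to side $\rho$. Process the cubes from the smallest to the largest, applying pivotal steps in each until it contains at most one nonintegral entry. Since the total sum is zero, the final vector $Y_z$ is integral. It satisfies

$$\mathbb EY_z=w_z,\qquad\mathbb E\|Y_z\|^2=\|w_z\|^2+V_z,$$

where $V_z\ge0$ is the total expected increase.

Steps in cubes of side $\rho$ contribute at most $C\rho\Psi(w_z)$ to $V_z$, and

$$\int\Psi(w_z)\,dm\le2\eta B+\int|s_z|\,dm.$$

At side $r>\rho$, each step contributes at most $Cr$. The number of steps is at most the number of subcubes of side $r/2$ that meet the data. This number has $m$-integral at most $Cr^{-k}$: a ball of radius $r\le2L$ meets boundedly many subcubes, and it meets the box only for $z$ in a set of bounded measure. Summing over $r$ and using (17),

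$$\int V_z\,dm\le C\big(\sqrt\eta+\eta^{(k-1)/2}\big)hB+C_\eta2^{-J(k-1)/2}hB.\tag{21}$$

**Step 6: the cost of an uncrowded block.** Since $\int\kappa_\chi=\int\chi^2\le1$, we can choose $M=M(\eta)\ge1$ with

$$\int(1+|\theta|/M)^{d+1}\kappa_\chi(\theta)\,d\theta\le1+\eta.\tag{22}$$

Let $\omega_+=\omega\mathbf 1_{\{|\xi|>M/L\}}$, with associated seminorm $\|\cdot\|_+$. Then $\int\omega_+\le CL$, so $\|\zeta_z\|_+^2\le CLs_z^2$.

For $|\xi|\le M/L$, the zero sum of $w_z$ gives

$$|\hat w_z(\xi)|=\big|\langle w_z,e^{-i\langle\xi,\cdot-z\rangle}-1\rangle\big|\le C_\eta L|\xi|\,b(z).$$

These frequencies contribute at most $C_\eta Lb(z)^2$ to $\|w_z\|^2$. Hence

$$\|w_z\|^2\le(1+\eta)\|\chi_z\tau\|_+^2+C_\eta Lb(z)^2.\tag{23}$$

Suppose that $1\le N_z\le p$. Both $\|Y_z\|$ and $\|\chi_z\tau\|_+$ are at most $Cp\sqrt L$. Dividing either measure by the constant $u(z)$ instead of the function $u$ changes the result by at most $CpL$ in total variation. The corresponding squared norm thus changes by at most $Cp^2L^{3/2}$. Also $W(Y_z)\le CpL$.

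Apply (14) to $Y_z$, take expectations, and use (23). This yields

$$\ell(w_z)\le\frac{1+\eta}2\|\chi_za\|_+^2+C_\eta Lb(z)^2+CV_z+Cp^2L^{3/2}+\frac CB.\tag{24}$$

**Step 7: comparison with the full exchange.** By (15),

$$\int\|\chi_za\|_+^2\,dm=\int|\hat a|^2\omega',\qquad\omega'(\xi)=\int\omega_+(\xi+\theta/L)\,\kappa_\chi(\theta)\,d\theta.$$

Whenever $|\xi+\theta/L|>M/L$, the triangle inequality gives

$$\omega(\xi+\theta/L)\le(1+|\theta|/M)^{d+1}\omega(\xi).$$

So $\omega'\le(1+\eta)\omega$ by (22). Also $\int\omega'\le CL$. The kernel $K'$ with spectral density $\omega'/(1+\eta)$ therefore satisfies the hypotheses of Lemma 1(3) with $\beta=CL$. Using $\|a\|_{K'}^2\le\|a\|^2\le ChB$, we obtain

$$\frac{1+\eta}2\int\|\chi_za\|_+^2\,dm\le B^2R(\nu^*,\nu)+C(\eta+L)hB.\tag{25}$$

Now apply $\ell$ to (18). For $\zeta$ and the crowded blocks, use (13) with (19) and (20). For the other nonempty blocks, which have measure at most $CB$, use (24) with (16), (21) and (25). The quantity (11), divided by $hB$, is then at most

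$$C\big(\sqrt\eta+\eta^{(k-1)/2}\big)+C_\eta\Big(\frac1J+2^{-J(k-1)/2}\Big)+\frac{C_{\eta,J}}{\sqrt p}+C_{J,p}\sqrt h+\frac C{hB}.$$

Choose $\eta$, $J$ and $p$ successively to make each of the first three terms at most $\delta/4$. As $B\to\infty$, we have $h\to0$ and $hB\to\infty$. The last two terms therefore sum to at most $\delta/4$ for $B\ge B_0$. This proves Theorem 2. ∎

## D Auxiliary results

*Proof of Proposition 1.* Choose $r$ with $A'Br^k=2^{-12}$. Take disjoint index sets $I,I'$ of sizes $B$ and $\lceil n/4\rceil$. Conditionally on the points of $I$, the probability that every point of $I'$ lies within $r$ of one of them is at most $2^{-3n}$.

There are at most $4^n$ such pairs. With probability at least $1-2^{-n}$, every selection therefore leaves at least half of the dataset at distance greater than $r$. In that event, $W(\nu-\mu)\ge r/2$. ∎

*Proof of Proposition 2.* In rescaled units, put one point at each of $\pm\Delta$, where $\Delta=1/(2\varepsilon)$. Put $B-1$ points at each of $\pm t$, where $t=c_1/B$ and $c_1$ is small. Let $\nu^\pm$ select all the points at $t$ and the outlier $\pm\Delta$.

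Every measure $\alpha$ involved gives masses $\alpha_\pm=O(1/B)$ to the outliers. Since the potentials are 1-Lipschitz, (1) shows that each equals $|x|+O(1/B)$, up to a constant. Substitute this back into (1). A potential obtained by integrating against $\alpha$ then equals

$$\text{const}+|x|-\sum_\pm\alpha_\pm e^{\Delta+|x|-|x\mp\Delta|}+O(t+B^{-2}).$$

Up to a constant, the gradient at $(1-\lambda)\nu^\pm+\lambda\mu$ is therefore

$$\pm\frac{1-\lambda}{2B}e^{\Delta+|x|}\big(e^{-|x-\Delta|}-e^{-|x+\Delta|}\big)+O(t+B^{-2}).$$

For small $c_1$ and large $B$, its maximum is at the selected outlier and its minimum is at the other one. The rule thus alternates between $\nu^+$ and $\nu^-$.

The measure $a=(\nu^\pm-\mu)/u_\mu$ is within $O(1/B)$ of $(\delta_t-\delta_{-t})/(2u_\mu(0))$ in total variation. By Lemma 1(2) and (3),

$$D(\nu^\pm)\ge ct\|a\|_{K^{1/t}}^2\ge ct.$$

Selecting one outlier and half of each central group gives $|\nu-\mu|_1=1/B$, after merging coincident points. So $\mathrm{OPT}\le C/B^2$ by Lemma 1(4). ∎

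## E Hardness for the squared cost

*Proof of Theorem 3.* We reduce from Partition: given positive integers $a_1,\dots,a_m$, decide whether $\sum_i\pm a_i=0$ for some choice of signs. Set

$$B=N^2+m,\qquad T=2B\sum_ia_i,\qquad\rho=2^{-\sqrt N}.$$

Here $N\ge m$ is a large perfect square satisfying $8NBT^m\le\rho^{-1/4}$. It can be chosen polynomial in the input length. The dataset consists of $2B$ points of two kinds:

- *background points* $(\cos\theta_j,\,l/N)$, where $\theta_j=\pi(j+\frac14)/N$, $0\le j<2N$ and $1\le l\le N$, with the cosines rounded to $N$ bits;
- *item points* $(0,\,\rho(T^i\pm a_i))$ for $1\le i\le m$.

The heights of the item points lie in $[0,\rho^{3/4}/(4NB)]$. Scaling the dataset by $1/3$ brings its diameter below 1 and changes only constants in what follows. Assumption 1 then holds with $k=2$.

A constant fraction of the points, namely the background points with $|\cos\theta_j|\le\frac12$, lie at distance at least $c/N$ from all others. At each of them, $\nu-\mu$ has mass $\pm1/(2B)$ for every selection $\nu$. Hence $W(\nu-\mu)\ge c/N$, which is Assumption 2.

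*Yes-instances.* Select the background points with even $j$, and the item points given by a solution. By Lemma 1(4),

$$\sqrt{D(\nu)}\le C\sup_{\|v\|_H\le1}\langle\nu-\mu,v/u_\mu\rangle,$$

where $H$ now has the Gaussian kernel. The functions in its unit ball are entire and locally uniformly bounded. Since $u_\mu\ge c$ on the rectangle $[-1,1]\times[0,1]$, the quotient $v/u_\mu$ is holomorphic and bounded by $C$ on a fixed complex neighborhood of that rectangle.

The Fourier coefficients of $\theta\mapsto(v/u_\mu)(\cos\theta,l/N)$ therefore decay exponentially. The alternating sum over the $\theta_j$ retains only frequencies that are odd multiples of $N$. So the background contributes $O(e^{-cN})$, including the rounding error.

On the item points, $\nu-\mu$ has zero mass and zero first moment. By Taylor's formula, they contribute $O(\rho^{3/2})$. Thus $\mathrm{OPT}\le C\rho^3$.

*No-instances.* For the squared cost, $D(\nu)$ equals the squared distance between the means plus the divergence of the centered measures (Lavenant et al., 2024). The latter is nonnegative.

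Let $n_i^\pm\in\{0,1\}$ indicate the selected item points. The difference of the mean heights, multiplied by $B$, is a multiple of $1/N$ plus $\rho Z$, where

$$Z=\sum_i(n_i^++n_i^--1)T^i+\sum_i(n_i^+-n_i^-)a_i,\qquad|\rho Z|\le\frac1{4N}.$$

Suppose that $Z=0$. Reducing modulo $T$ shows that the second sum vanishes. Uniqueness of base-$T$ expansions then gives $n_i^++n_i^-=1$ for all $i$, so the selection solves Partition. In a no-instance we therefore have $|Z|\ge1$, and $\mathrm{OPT}\ge c\rho^2/B^2$.

The ratio between the two bounds is at least $c\,2^{\sqrt N}/B^2$, which exceeds $4\cdot2^{B^{1/5}}$ for large $N$. An algorithm with the stated approximation factor would therefore decide Partition. ∎
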